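# A Sharp Stopping Rule for Finite-Difference Stochastic Approximation with Identically Distributed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of iterations which finite-difference stochastic approximation (FDSA) needs to reach a given accuracy with probability $1-\gamma$ is determined, with its exact constant as $\gamma\to0$. The objective is smooth and strongly convex, and the noise is i.i.d. with finite variance. The number is governed by the weak $\ell^2$ norm of the noise weights rather than by the variance of the iterate. As a result, the best gain is half of the variance-optimal gain. With the usual step size it stops eight times sooner, and after a final shrinkage it is asymptotically optimal among all linear methods. The proof rests on a sharp Chebyshev-type inequality for weighted i.i.d. sums.

## 1 Introduction

FDSA [1] minimizes an unknown function by following noisy difference quotients. For convex quadratic objectives, Wada and Fujisaki [2] computed in advance a number of iterations which guarantees a given accuracy with probability $1-\gamma$. They assume independent and identically distributed noise. Their proof, however, applies Markov's inequality to the variance of the iterate, and never uses that the noise terms share one distribution.

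We ask what this unused hypothesis is worth. How many iterations are really necessary under it, and which gain needs the fewest? One might expect it to be worth nothing, because Chebyshev's inequality is essentially attained by i.i.d. sample means [3].

FDSA, however, weights its measurements unequally, and one distribution cannot have outliers of the most harmful size for all the weights at once. We show that the number in [2] is asymptotically exact for merely independent noise, and too large by the factor $3^{3/2}$ for i.i.d. noise. More importantly, the ranking of the gains changes. The best gain is the critical one, which the classical asymptotic normality theorem [4] excludes and whose variance has a worse order. It shortens the rule of [2] by the factor $(27/4)^{3/2}\approx17.5$. The results also cover nonquadratic objectives, which were left open in [2].

The closest earlier results are of three kinds.

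- Counting the weights above a threshold is a device of Jamison, Orey, and Pruitt [5] for strong laws. Combined with the Fuk–Nagaev inequality [6], it gives a weak $\ell^2$ bound with a constant-factor loss and a polynomial remainder.
- The splitting of a tail into a Gaussian part and one large jump is classical. It is established in [7] for linear processes with a fixed noise distribution, and Nagaev-type bounds for stochastic gradient descent are given in [8]. Both assume more than two moments.
- Recent exact analyses of gain sequences [9, 10] concern expected errors.

We obtain exact worst-case quantile constants from two moments, uniformly over the weights. Nonlinear modifications such as clipping achieve logarithmic dependence on $1/\gamma$ [11]. Our optimality statement concerns FDSA and the other linear methods.

Section 2 states the results and Section 3 proves them. Section 4 revisits the example of [2], and Section 5 concludes.

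## 2 Problem Settings and Main Results

Let $0<\mu<L$. Let $\mathcal F$ be the class of $C^2$ functions on $\mathbb R^n$ with $\mu I\preceq\nabla^2f\preceq LI$, and let $x^*$ be the minimizer of $f\in\mathcal F$. FDSA is the recursion

$$x_{k+1}=x_k-a_k\tilde g_k,\qquad \tilde g_{k,i}=\frac{f(x_k+c_k\psi_i)-f(x_k-c_k\psi_i)+\epsilon^+_{k,i}-\epsilon^-_{k,i}}{2c_k},$$

where $\psi_i$ is the $i$-th unit vector. The $\epsilon^\pm_{k,i}$ are i.i.d. with mean zero and variance at most $\sigma^2$, where $\sigma>0$. We take

$$c_k=k^{-\delta},\qquad a_k=\frac{\theta}{\mu(k+k_0)},$$

with $0<\delta<1/2$, $k_0\ge0$, and $a_1\le2/(L+\mu)$. The *critical value* of $\theta$ is

$$\theta_0\doteq\tfrac12-\delta .$$

The setting of [2] has quadratic $f$, $\mu=1/2$, $L=1$, $\delta=1/6$, $\theta=1/2$, and $k_0=0$.

Given $\alpha,\gamma\in(0,1)$ and $\beta>0$, we call $N\ge1$ *valid* if

$$\mathbb P\big(\|x_{N+1}-x^*\|\le\alpha\|x_1-x^*\|+\beta\big)\ge1-\gamma \tag{1}$$

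for every $f\in\mathcal F$, every $x_1$, and every admissible noise distribution. Norms are Euclidean. Let $N^*$ be the smallest valid number, and put

$$T(K)\doteq\left(\frac{Kn\sigma^2}{2\mu^2\beta^2\gamma}\right)^{1/(1-2\delta)}.$$

In Theorems 1–3, asymptotic statements refer to $\gamma\to0$ with the other parameters fixed.

**Theorem 1** Suppose that $\theta>\theta_0$, or that $\theta=\theta_0$ and $k_0\ge1$. Let $\rho\doteq\theta+\delta-1$.

(i) We have $N^*\sim T(K(\theta))$, where

$$K(\theta)\doteq\begin{cases}\theta^2&\text{if }\rho\le0,\\[4pt] \theta^2\dfrac{(2\rho)^{2\rho}}{(1+2\rho)^{1+2\rho}}&\text{if }\rho>0.\end{cases}$$

(ii) If the noise terms are independent but may have different distributions, then $N^*\sim T\big(\theta^2/(2\theta-2\theta_0)\big)$ for $\theta>\theta_0$, and $N^*/T(1)\to\infty$ for $\theta=\theta_0$.

Both statements remain true when $\mathcal F$ is restricted to quadratic functions, in which case $\delta=0$ is also allowed.

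The constant in (ii) is the classical variance factor, which is minimized at $\theta=2\theta_0$. In the setting of [2], we have $N^*\sim(Cn\sigma^2/(\beta^2\gamma))^{3/2}$ with the following values of $C$.

| Gain $a_k$ | Independent noise | I.i.d. noise |
|---|---|---|
| $4/(3k)$, variance-optimal | $4/3$ | $8/9$ |
| $1/k$, used in [2] | $3/2$ | $1/2$ |
| $2/(3(k+1))$, critical | $\infty$ | $2/9$ |

The entry $3/2$ is the constant of [2]. Identical distribution reverses the order of the three gains. For $\delta=0$, the variance-optimal value $\theta=1$ is even a strict local *maximum* of $K$.

Next, a *linear method* is a recursion $x_{k+1}=x_1+\sum_{j\le k}G_{k,j}\tilde g_j$ with the same step sizes $c_k$. The deterministic matrices $G_{k,j}$ may depend on $N$ and on all the parameters. This includes arbitrary gains, momentum, and averaging.

**Theorem 2** Every linear method satisfying (1), even only for the functions $f(x)=\mu\|x-x^*\|^2/2$, has

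$$N\ge(1-o(1))\,T\big((1-\alpha)^2\theta_0^2\big).$$

This bound is attained on all of $\mathcal F$ by FDSA with $\theta=\theta_0$ and $k_0\ge1$, followed by a deterministic shrinkage of the output toward $x_1$.

The critical gain also has an explicit stopping rule, which controls all later iterates simultaneously. Write $\Lambda\doteq\log(2/\gamma)$.

**Theorem 3** Let $\mu=1/2$, $L=1$, $c_k=k^{-1/6}$, and $a_k=2/(3(k+1))$. Suppose that $N\ge2/\alpha^3$ and

$$\frac{\sqrt{2n}\,\sigma}{3N^{1/3}}\left(\frac1{\sqrt\gamma}+\sqrt{3\Lambda\left(\log N+\tfrac52\right)}+3\Lambda+12\right)+\frac{\sqrt n}{2N^{1/6}}\le\beta. \tag{2}$$

Then, for every $f\in\mathcal F$, with probability at least $1-\gamma$,

$$\|x_k-x^*\|\le\alpha\|x_1-x^*\|+\beta\qquad\text{for all }k>N.$$

For quadratic $f$, the last term on the left of (2) can be dropped.

The smallest such $N$ is asymptotic to $(2n\sigma^2/(9\beta^2\gamma))^{3/2}$, so the rule is asymptotically exact. The price of the smaller gain is the requirement $N\ge2/\alpha^3$, in place of $1/\alpha^2$ in [2].

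These results come from a general inequality. For a nonzero $w\in\mathbb R^m$, let $w_{(1)}\ge\dots\ge w_{(m)}$ be the sorted absolute values of its entries. Define

$$S\doteq\Big(\sum_jw_j^2\Big)^{1/2},\qquad W\doteq\max_j\sqrt j\,w_{(j)} .$$

The number $W$ is the weak $\ell^2$ norm of $w$, and $W\le S$.

**Theorem 4** Let $X_1,\dots,X_m$ be i.i.d. with mean zero and variance at most one.

(i) Let $M_0=0$ and $M_j=A_jM_{j-1}+v_jX_j$ in $\mathbb R^n$. Suppose that the matrix $A_j$ and the vector $v_j$ are functions of $X_1,\dots,X_{j-1}$, with $\|A_j\|\le1$ and $\|v_j\|\le|w_j|$. Then, with probability at least $1-\gamma$,

$$\max_j\|M_j\|\le\frac W{\sqrt\gamma}+S\sqrt{3\Lambda}+(3\Lambda+12)W.$$

(ii) Let $r_\gamma(w)$ be the smallest $r$ such that $\mathbb P(|\sum_jw_jX_j|>r)\le\gamma$ for every such distribution. As $\gamma\to0$, uniformly in $m$ and $w$,

$$r_\gamma(w)=(1+o(1))\max\left\{\frac W{\sqrt\gamma},\;S\sqrt{2\log(1/\gamma)}\right\}.$$

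Chebyshev's inequality gives $S/\sqrt\gamma$ instead. Since $W$ and $S$ have different minimizers, the Gauss–Markov theorem does not carry over to worst-case confidence intervals.

**Corollary 1** Suppose that $y_j=h_j\xi+X_j$ with known $h_1\ge\dots\ge h_m>0$. Among unbiased estimators $\sum_jw_jy_j$ of $\xi$, the limit of $\sqrt\gamma\,r_\gamma(w)$ as $\gamma\to0$ is minimized by $w_j\propto j^{-1/2}$. The minimum is $1/\sum_jh_jj^{-1/2}$. As $m\to\infty$, the sample mean (for $h_j\equiv1$) loses a factor tending to $2$, and least squares can lose an unbounded factor.

## 3 Proofs of the Main Results

### 3.1 Dynamics of the error

Let $e_k\doteq x_k-x^*$ and $H_k\doteq\int_0^1\nabla^2f(x^*+se_k)\,ds$. Let $\epsilon_k$ be the vector with entries $\epsilon^+_{k,i}-\epsilon^-_{k,i}$. Taylor's formula gives

$$\tilde g_k=H_ke_k+b_k+\frac{\epsilon_k}{2c_k},\qquad\|b_k\|\le\frac{\sqrt n(L-\mu)c_k}4,$$

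and $b_k=0$ for quadratic $f$. The condition on $a_1$ ensures $\|I-a_kH_k\|\le1-\mu a_k$ and $\mu a_k<1$. Define

$$z_1=0,\qquad z_{k+1}=(I-a_kH_k)z_k-\frac{a_k}{2c_k}\epsilon_k,\qquad\phi_{N,k}\doteq\prod_{l=k+1}^N(1-\mu a_l).$$

Unrolling the recursion for $e_k-z_k$, we obtain

$$\|e_{N+1}\|\le\phi_{N,0}\|e_1\|+\Delta_N+\|z_{N+1}\|, \tag{3}$$

where

$$\Delta_N\doteq\frac{\sqrt n(L-\mu)}4\sum_{k=1}^Na_kc_k\phi_{N,k}.$$

For quadratic $f$ we take $\Delta_N=0$. From $1-u\le e^{-u}$,

$$\phi_{N,k}\le\left(\frac{k+k_0+1}{N+k_0+1}\right)^\theta. \tag{4}$$

Hence $\phi_{N,0}\to0$. Also $\Delta_N\to0$, because $\sum_k\mu a_k\phi_{N,k}\le1$, each fixed term tends to zero, and $c_k\to0$.

With $\omega_k\doteq a_k\phi_{N,k}/(2c_k)$, we have

$$\phi_{N,k}z_{k+1}=\frac{I-a_kH_k}{1-\mu a_k}\,\phi_{N,k-1}z_k-\omega_k\epsilon_k. \tag{5}$$

The matrix in (5) has norm at most one and depends only on earlier noise. Add the $2n$ scalar noise terms of each iteration one at a time. Then $z_{N+1}/\sigma$ is the final value of a process as in Theorem 4(i), whose weights are $\omega_1,\dots,\omega_N$, each repeated $2n$ times. Denote their two norms by $W_N$ and $S_N$.

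**Lemma 1** Under the assumptions of Theorem 1, as $N\to\infty$,

$$N^{2\theta_0}W_N^2\to\frac n{2\mu^2}K(\theta),\qquad N^{2\theta_0}S_N^2\to\frac n{2\mu^2}\cdot\frac{\theta^2}{2\theta-2\theta_0}.$$

If $\theta=\theta_0$, the second limit is $\infty$, and for every $N$,

$$\omega_k\le\frac{\theta_0}{2\mu}N^{-\theta_0}k^{-1/2}\qquad(1\le k\le N). \tag{6}$$

*Proof:* For $\theta=\theta_0$, the weighted arithmetic–geometric mean inequality gives

$$k^{1-\theta_0}(k+k_0+1)^{\theta_0}\le k+\theta_0(k_0+1)\le k+k_0.$$

Together with (4), this proves (6).

Fix $\varepsilon\in(0,1)$. Uniformly for $\varepsilon N\le k\le N$,

$$\omega_k=(1+o(1))\frac\theta{2\mu}N^{\delta-1}(k/N)^\rho.$$

Measure squared norms in units of $n\theta^2N^{-2\theta_0}/(2\mu^2)$. The value of $S^2$ for these indices alone tends to $\int_\varepsilon^1u^{2\rho}du$. Their value of $W^2$ tends to

$$\max_{\varepsilon\le u\le1}(u-\varepsilon)u^{2\rho}=1-\varepsilon\quad(\rho\le0),\qquad\max_{\varepsilon\le u\le1}(1-u)u^{2\rho}\quad(\rho>0).$$

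Letting $\varepsilon\to0$ gives the lower bounds for both limits, since $2\rho+1=2\theta-2\theta_0$.

For $\theta=\theta_0$, (6) gives the matching upper bound on $W_N$. For $\theta>\theta_0$, (4) shows that the indices $k<\varepsilon N$ contribute $O(\varepsilon^{2\rho+1})$ units to $S_N^2$. They add no more than this to $W_N^2$, because $W^2=\sup_{s>0}s^2\#\{j:|w_j|\ge s\}$. This gives the upper bounds. $\square$

### 3.2 Proof of Theorem 4

We may assume $w_j\ge0$. The following lemma is the only place where the upper bounds use identical distribution.

**Lemma 2** For $s>0$,

$$\nu(s)\doteq\sum_j\mathbb P(w_j|X_j|>s)\le W^2/s^2.$$

*Proof:* We have $\nu(s)=\mathbb E\,\#\{j:w_{(j)}|X_1|>s\}$. Since $w_{(j)}\le W/\sqrt j$, every counted index satisfies $j<W^2X_1^2/s^2$. $\square$

For the next two lemmas, normalize $W=1$ and collect the large terms:

$$B_j\doteq w_j|X_j|\,\mathbf 1\{w_j|X_j|>2\},\qquad B\doteq\sum_jB_j.$$

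Lemma 2 gives $\mathbb EB=2\nu(2)+\int_2^\infty\nu(s)\,ds\le1$.

**Lemma 3** For $t>9$, we have $\mathbb P(B>t)\le(t-9)^{-2}$.

*Proof:* Let $B'$ be an independent copy of $B$. The variable $B-B_j$ is independent of $B_j$ and stochastically smaller than $B'$. By Lemma 2,

$$\begin{aligned}\mathbb P\big(B>t,\ \max_jB_j>t/3\big)&\le\sum_j\mathbb P\big(B_j>\max\{t/3,\,t-B'\}\big)\\&\le\mathbb E\big[\max\{t/3,\,t-B'\}^{-2}\big]\le t^{-2}+12t^{-3}.\end{aligned}$$

The last step uses $\max\{1/3,1-u\}^{-2}\le1+12u$ for $u\ge0$, which follows from convexity on $[0,2/3]$.

If $B>t$ and all $B_j\le t/3$, the sum of $B_iB_jB_l$ over ordered triples of distinct indices is at least

$$B(B-t/3)(B-2t/3)\ge2t^3/9.$$

This sum has expectation at most $(\mathbb EB)^3\le1$, so the event has probability at most $4.5t^{-3}$. Finally, $t^{-2}+16.5t^{-3}\le(t-9)^{-2}$. $\square$

**Lemma 4** Let $\mathcal G$ be the $\sigma$-field generated by all the variables $X_j\mathbf 1\{w_j|X_j|>2\}$. There is a random variable $G\ge0$ such that $\max_j\|M_j\|\le G+B+4/3$ and, for $s>0$,

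$$\mathbb P(G>s\mid\mathcal G)\le2\exp\left(-\frac{s^2}{2(S^2+s)}\right).$$

*Proof:* Let $m_j\doteq\mathbb E[X_j\mid B_j=0]$. Since $\mathbb EX_j=0$ and $\mathbb P(B_j>0)\le1/4$, we have $w_j|m_j|\le\frac43\mathbb EB_j$. Thus $\sum_jw_j|m_j|\le4/3$. Also $w_j|m_j|\le2/3$, because $\mathbb EB_j\le w_j^2/2\le1/2$.

Keeping the original $A_j$ and $v_j$, define

$$Y_j\doteq v_j(X_j-m_j)\mathbf 1\{B_j=0\},\qquad\tilde M_j\doteq A_j\tilde M_{j-1}+Y_j,\qquad\tilde M_0=0.$$

Let $G\doteq\max_j\|\tilde M_j\|$. As $\|A_j\|\le1$, we have $\|M_j-\tilde M_j\|\le B+4/3$.

Given $\mathcal G$, the $X_j$ remain independent. Conditioning on $w_j|X_j|\le2$ does not increase the second moment. Hence, given $\mathcal G$ and $X_1,\dots,X_{j-1}$, the vector $Y_j$ has mean zero, norm at most $3$, and second moment at most $w_j^2$.

We now use the hyperbolic cosine argument of Pinelis [12]. For $0<\lambda<1$, let $\Psi(z)\doteq\cosh(\lambda\|z\|)$. Then $\nabla^2\Psi\preceq\lambda^2\Psi I$ and $\Psi(z+y)\le\Psi(z)e^{\lambda\|y\|}$. Under the same conditioning, Taylor's formula gives

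$$\mathbb E\Psi(z+Y_j)\le\Psi(z)\,\mathbb E\big[e^{\lambda\|Y_j\|}-\lambda\|Y_j\|\big]\le\Psi(z)\exp\left(\frac{\lambda^2w_j^2}{2(1-\lambda)}\right),$$

where we used $r!\ge2\cdot3^{r-2}$ for $r\ge2$. Since $\Psi(A_jz)\le\Psi(z)$, the maximal inequality for nonnegative supermartingales yields

$$\mathbb P(G>s\mid\mathcal G)\le2\exp\left(-\lambda s+\frac{\lambda^2S^2}{2(1-\lambda)}\right).$$

Take $\lambda=s/(S^2+s)$. $\square$

The next lemma, in which $W$ is arbitrary, supplies the lower bounds.

**Lemma 5** Let $v_j\in\mathbb R^n$ be deterministic and $w_j=\|v_j\|$. Suppose that $\mathbb P(\|\sum_jv_jX_j\|>r)\le\gamma$ for every symmetric common distribution of variance one. Then

$$r\ge(1-o(1))\max\left\{W/\sqrt\gamma,\ S\sqrt{2\log(1/\gamma)/n}\right\},$$

where $o(1)$ depends only on $n$ and $\gamma$, and vanishes as $\gamma\to0$.

*Proof:* For Gaussian $X_j$, some coordinate of the sum is Gaussian with variance at least $S^2/n$. This proves the second bound. In particular, $W\le S=o(r)$.

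Fix $\varepsilon>0$ and put $t=(1+\varepsilon)r$. Choose $J$ with $W^2=Jw_{(J)}^2$, and put $p=w_{(J)}^2/t^2$. Let $X_j$ take each of the values $\pm t/w_{(J)}$ with probability $p/2$, and be zero otherwise. Write $q\doteq Jp=W^2/t^2=o(1)$.

With probability $Jp(1-p)^{J-1}\ge q(1-q)$, exactly one of the terms with the $J$ largest weights is nonzero. That term has norm at least $t$. Independently, the sum of the terms outside these $J$ has norm below $\varepsilon r$ with probability at least $1-S^2/(\varepsilon r)^2$. Therefore

$$\gamma\ge(1-o(1))\frac{W^2}{(1+\varepsilon)^2r^2}.$$

Since $\varepsilon$ is arbitrary, the first bound follows. $\square$

We now prove Theorem 4, with $W=1$.

For (i), put $u=\gamma^{-1/2}$. Lemma 3 gives $\mathbb P(B>u+10)\le(u+1)^{-2}$. Lemma 4 gives

$$\mathbb P\big(G>S\sqrt{3\Lambda}+3\Lambda\big)\le2e^{-3\Lambda/2}\le\tfrac34u^{-3}\le u^{-2}-(u+1)^{-2}.$$

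The two probabilities sum to at most $\gamma$, and $10+4/3\le12$.

For (ii), the lower bound is Lemma 5 with $n=1$. Let $R$ denote the maximum in the statement. For each fixed $c>0$, Lemmas 3 and 4 give, uniformly in $w$,

$$\mathbb P(B>cR)\le(1+o(1))\gamma/c^2,\qquad\mathbb P(G>cR\mid\mathcal G)\le\gamma^{c^2-o(1)}.$$

If $G+B>(1+2\varepsilon)R$, then one of $G,B$ exceeds $(1+\varepsilon)R$, or both exceed $\varepsilon R$. Since $B$ is $\mathcal G$-measurable, the total probability is at most

$$\gamma^{(1+\varepsilon)^2-o(1)}+\frac{(1+o(1))\gamma}{(1+\varepsilon)^2}+\gamma^{1+\varepsilon^2-o(1)}.$$

This is below $\gamma$ for small $\gamma$. As $4/3=o(R)$ and $\varepsilon>0$ is arbitrary, (ii) follows. $\square$

### 3.3 Proofs of Theorems 1–3 and Corollary 1

*Proof of Theorem 1:* For (i), fix $\varepsilon>0$ and take $N=\lceil(1+\varepsilon)T(K(\theta))\rceil$. By Lemma 1,

$$\sigma W_N/\sqrt\gamma\to(1+\varepsilon)^{-\theta_0}\beta<\beta,\qquad S_N=O\big(W_N\sqrt{\log N}\big).$$

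The other terms in Theorem 4(i) therefore tend to zero, as do $\phi_{N,0}$ and $\Delta_N$. By (3), $N$ is valid for small $\gamma$.

Conversely, take $f(x)=\mu\|x\|^2/2$ and $x_1=0$, so that $e_{N+1}=-\sum_k\omega_k\epsilon_k$. By Lemma 5, every valid $N$ satisfies $\sigma W_N\le(1+o(1))\beta\sqrt\gamma$. Since each $W_N$ is positive, this forces $N\to\infty$. Lemma 1 then gives $N\ge(1-o(1))T(K(\theta))$.

For (ii), (5) gives $\mathbb E\|z_{N+1}\|^2\le\sigma^2S_N^2$. Markov's inequality, (3), and Lemma 1 prove the upper bound.

For the lower bound, use the same $f$ and $x_1$. Gaussian noise shows that $S_N\to0$ along valid $N$. Fix $t>\beta$. Let the noise term of weight $w_j$ equal $\pm t/w_j$, symmetrically, with total probability $\sigma^2w_j^2/t^2$, and be zero otherwise. Exactly one term is nonzero with probability at least $q(1-q)$, where $q=\sigma^2S_N^2/t^2$. Letting $t\downarrow\beta$ gives $\sigma^2S_N^2\le(1+o(1))\beta^2\gamma$, and Lemma 1 completes the proof. $\square$

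*Proof of Theorem 2:* Take $x_1=0$ and $f(x)=\mu\|x-x^*\|^2/2$. Then $\tilde g_k=\mu(x_k-\zeta_k)$, where $\zeta_k\doteq x^*-\epsilon_k/(2\mu c_k)$. By induction, $x_{N+1}=\sum_kD_k\zeta_k$ with deterministic matrices $D_k$ that do not depend on $x^*$.

Letting $x^*$ tend to infinity along $\psi_i$ in (1) gives $\|(\sum_kD_k-I)\psi_i\|\le\alpha$. Hence $\sum_k\|D_k\psi_i\|\ge1-\alpha$ for each $i$.

Now take $x^*=0$. Each of $\epsilon^\pm_{k,i}$ has weight $\|D_k\psi_i\|/(2\mu c_k)$. Among the $2nN$ measurements, the $r$-th largest weight is at most $Wr^{-1/2}$, and the $r$-th largest step size is at most $(r/(2n))^{-\delta}$. Sum the products of weight and step size. The rearrangement inequality gives

$$\frac{n(1-\alpha)}\mu\le\frac1\mu\sum_{k,i}\|D_k\psi_i\|\le W(2n)^\delta\sum_{r=1}^{2nN}r^{-1/2-\delta}\le\frac{W\sqrt{2n}\,N^{\theta_0}}{\theta_0}.$$

Lemma 5 gives $\sigma W\le(1+o(1))\beta\sqrt\gamma$, and the lower bound follows.

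For attainment, run FDSA with the critical gain and return $x_1+\eta(x_{N+1}-x_1)$, where $\eta=(1-\alpha)/(1-\phi_{N,0})$. For large $N$ we have $\eta\le1$. By (3), the error is then at most

$$\alpha\|e_1\|+\eta\big(\Delta_N+\|z_{N+1}\|\big).$$

Since $\eta\to1-\alpha$, the upper bound argument for Theorem 1(i) applies with $\beta/(1-\alpha)$ in place of $\beta$. $\square$

*Proof of Theorem 3:* For every $N'\ge N$, (4) and (6) give

$$\phi_{N',0}\le\left(\frac2{N'+2}\right)^{1/3}\le\alpha,\qquad\Delta_{N'}\le\frac{\sqrt n}{12N'^{1/3}}\sum_{k\le N'}k^{-5/6}\le\frac{\sqrt n}{2N^{1/6}}.$$

Continue the process (5) beyond $N$ by the unscaled recursion for $z_k$. Its matrices have norm at most one, and its further weights satisfy

$$\frac{a_k}{2c_k}\le\tfrac13k^{-5/6}\le\tfrac13N^{-1/3}k^{-1/2}.$$

Together with (6), this shows that on every finite horizon

$$W^2\le\tfrac{2n}9N^{-2/3},\qquad S^2\le\tfrac{2n}9N^{-2/3}\left(\log N+\tfrac52\right).$$

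Apply Theorem 4(i), let the horizon tend to infinity, and use (3). $\square$

*Proof of Corollary 1:* By Theorem 4(ii), the limit equals $W$. Unbiasedness and rearrangement give

$$1=\sum_jw_jh_j\le W\sum_jh_jj^{-1/2},$$

with equality for $w_j\propto j^{-1/2}$. Least squares has $w_j\propto h_j$, and so loses the factor

$$\frac{\big(\max_j\sqrt j\,h_j\big)\sum_jh_jj^{-1/2}}{\sum_jh_j^2}.$$

This tends to $2$ for $h_j\equiv1$. It is asymptotic to $\frac12\sqrt{\log m}$ when $h_1=1$ and $h_j=(j\log m)^{-1/2}$ for $j\ge2$. $\square$

## 4 Numerical Example

The lower-order terms in (2) are large at moderate confidence levels. There the following bound is more useful, although its leading constant is $2$.

**Lemma 6** For every $N$,

$$\mathbb P(\|z_{N+1}\|>\beta)\le\frac{2\sigma^2W_N^2}{\beta^2}+\frac{3\sigma^4S_N^4}{\beta^4}.$$

*Proof:* In (5), keep the matrices and replace each noise term by zero if its absolute value exceeds $\beta/\omega_k$. Call the final value $z'$.

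Let $s_r$ be the $r$-th moment of one truncated term. The original mean is zero, so $|s_1|\le(\sigma^2-s_2)\omega_k/\beta$. Also $|s_3|\le s_2\beta/\omega_k$. The difference $D$ of the two truncated terms in one difference quotient is symmetric, and

$$\mathbb ED^2\le2\sigma^2,\qquad\mathbb ED^4=2s_4-8s_1s_3+6s_2^2\le2s_4+3(2\sigma^2)^2.$$

By symmetry,

$$\mathbb E\|z+\omega_kD\psi_i\|^4\le\|z\|^4+6\|z\|^2\omega_k^2\,\mathbb ED^2+\omega_k^4\,\mathbb ED^4.$$

Induction over the quotients gives

$$\mathbb E\|z'\|^4\le3\sigma^4S_N^4+\sum_j\mathbb E\big[(w_j\epsilon)^4\mathbf 1\{w_j|\epsilon|\le\beta\}\big],$$

where $\epsilon$ is one noise term and $w_j$ runs over the $2nN$ weights. Apply Markov's inequality and add the probability that some term was truncated. Apart from $3\sigma^4S_N^4/\beta^4$, the resulting bound is

$$\sum_j\mathbb E\min\{1,(w_j\epsilon/\beta)^4\}\le\beta^{-4}\int_0^\beta4s^3\,\frac{\sigma^2W_N^2}{s^2}\,ds=\frac{2\sigma^2W_N^2}{\beta^2},$$

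by Lemma 2. $\square$

Take the quadratic example of [2], with $n=4$, $\sigma^2=0.01$, $\beta=0.1$, and $\gamma=0.01$, and let $\alpha=0.1$. The rule of [2] requires about 14,697 iterations.

For the critical gain $a_k=2/(3(k+1))$, Lemma 6 and (6) bound $\mathbb P(\|z_{N+1}\|>\beta)$ by

$$2q+3q^2(1+\log N)^2,\qquad q=\tfrac89N^{-2/3}.$$

At $N=4200$ this is below $0.0099$, and $\phi_{N,0}<0.08$. Hence 4,200 iterations suffice.

The variance-optimal gain $a_k=4/(3k)$ cannot stop so early. Its weights decrease, since

$$\frac{\omega_k}{\omega_{k+1}}=\frac{1-2u/3}{(1-u)^{5/6}}\ge1,\qquad u=\frac1{k+1}.$$

Take $f(x)=\|x\|^2/4$, $x_1=0$, and symmetric three-point noise of variance $\sigma^2$ with amplitude just above $\beta/\omega_N$. The run fails whenever exactly one noise term is nonzero. The worst-case failure probability is therefore at least $q'(1-q')$, where $q'=\frac{32}9N^{-2/3}$. This exceeds $0.01$ for every $N$ from 7 to 6,500. Thus the advantage of the critical gain is already present at 99% confidence.

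## 5 Concluding Remarks

We have determined the high-confidence stopping number of FDSA for smooth strongly convex objectives. For independent noise it is governed by the variance of the iterate, and for i.i.d. noise by the weak $\ell^2$ norm of the weights. This moves the optimal gain from $2\theta_0$ to the critical value $\theta_0$. The constants are exact as $\gamma\to0$. For a fixed $\gamma$ we have given explicit sufficient rules, while the exact worst-case distribution and the exact best gain remain open.
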